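# Conditional mutual information under lossy and quasilocal renormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen recently showed that the conditional mutual information (CMI) of separated regions is UV-finite if the state has a renormalization group (RG) made of strictly local, exactly reversible gates with bounded on-site dimension. We keep the dimension bound and relax the other two requirements. In $d$ spatial dimensions, each gate may lose $O(\ell^{-\eta})$ of the mutual information across a surface at distance $\ell$, and unitary layers may have interaction tails with the same exponent. For $\eta>d$ we bound the CMI of every tripartition by a multiscale covering number. For on-site dimension at least four, this bound is optimal up to a constant in every geometry. At $\eta=d$, either the losses or the tails can make the CMI diverge at fixed shape. Finally, along RG trajectories with $\eta>d$, we prove that the CMI of a tripartition of the whole system has a scaling limit. This holds for every separated shape with a suitable discretization, and for all but countably many thickenings of the shape with any discretization.

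## I. Introduction

When does the conditional mutual information of a lattice state survive the removal of the lattice? The CMI,

$$I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC),$$

is a basic diagnostic of mixed-state phases [1,2]. Chen and Grover have used it to constrain RG flows [3] and to distinguish universal long-range conditional correlations from cutoff effects [4]. Their general arguments assume that the CMI has a finite continuum limit.

Chen [5] gave a microscopic criterion for finiteness. Suppose that the state has an *ideal* RG in the sense of Sang, Zou and Hsieh [6], and that the on-site dimension $d_*$ stays bounded. If $B$ shields $A$ from $C$, then the CMI stays bounded as a fixed shape is enlarged. To our knowledge this is the strongest general criterion available.

An ideal RG, however, has gates of strictly finite range that lose no correlation at all. Practical coarse-graining maps only try to make the loss small [7], and constructions such as $s$-sourcery use unitaries with tails [8]. Treating these defects as small errors does not work, because the number of gates grows with the volume. How much loss, and how long a tail, can be tolerated? How does the CMI depend on the geometry? And does it converge, which Ref. [5] expects but leaves as an assumption?

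Some related facts are known. Yi et al. [9] proved that superpolynomial decay of the CMI is preserved by a finite-time evolution with superpolynomial tails, and by an exactly reversible finite-depth circuit. For pure MERA states, bond counting gives estimates of entropies and mutual information for regions of simple shape [10,11]. These works do not treat a lossy RG.

We call an RG *quasi-ideal* if its on-site dimension is bounded and its losses and tails decay with an exponent $\eta>d$. Every gate may lose an amount of order one at short distance. We prove the following.

(a) A quasi-ideal RG implies $I(A:C|B)\le K\,\mathcal N(A,C)\log d_*$ for every tripartition, where $\mathcal N$ is a covering number (Sec. II A). At fixed shape $\mathcal N$ is bounded, so this contains the theorem of Ref. [5]. The hypothesis is strictly weaker than the one used there (Sec. IV).

(b) Along a quasi-ideal RG trajectory, the CMI of a tripartition of the whole system with separated $A$ and $C$ converges for a suitable discretization (Sec. II B). For all but countably many thickenings of $A$ and $C$, the limit is independent of the discretization and is unchanged by microscopic quasilocal unitaries.

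(c) The geometric factor and the condition on the exponent in (a) are both optimal (Sec. III). For $d_*\ge4$ and any $A,C$, some state with an ideal RG has CMI of order $\mathcal N(A,C)\log d_*$. At $\eta=d$, losses alone or tails alone can produce a divergence. For two-body couplings that decay with power $\alpha$, UV finiteness is guaranteed exactly when $\alpha>2d$.

Section V discusses what remains open. The appendices prove the estimate for a single layer.

## II. Quasi-ideal renormalization and conditional mutual information

Fix an integer $b\ge2$ and a multiple $L$ of $b^n$. The lattice at level $r=0,\dots,n$ is $\Lambda_r=(b^r\mathbb Z/L\mathbb Z)^d$, with the periodic sup-distance. An $n$-step RG is a sequence

$$\rho=\rho^{(0)}\to\rho^{(1)}\to\cdots\to\rho^{(n)},$$

where $\rho^{(r)}$ lives on $\Lambda_r$. Step $r$ consists of $T$ layers acting on $\Lambda_r$. Site dimensions may change but never exceed $d_*\ge2$. At the end of the step, the sites outside $\Lambda_{r+1}$ have dimension one.

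In describing a layer we measure distances in units of the current lattice spacing. We write $X^\ell$ for the set of sites within distance $\ell$ of $X$. There are two kinds of layers.

*Gate layers.* Channels act on disjoint sets of diameter at most $R$. They are applied one at a time, in an order of our choice. If a gate with support $X$ takes the current state $\sigma$ to $\sigma'$, its loss at distance $\ell$ is

$$\delta(\ell)=I_\sigma\big(X^\ell:\overline{X^\ell}\big)-I_{\sigma'}\big(X^\ell:\overline{X^\ell}\big).$$

We require

$$\delta(\ell)\le J(1+\ell)^{-\eta},\qquad \ell=0,1,2,\dots\tag{1}$$

The loss is nonnegative and nonincreasing in $\ell$ (App. A). The correlation-preserving condition of Refs. [5,6] is $\delta(0)=0$. The idea of judging a coarse-graining map by correlations beyond a buffer appears in Ref. [7].

*Hamiltonian layers.* The state evolves for unit time under $H(t)=\sum_Zh_Z(t)$. Here $h_Z(t)$ is Hermitian, piecewise continuous and supported on $Z$, with $\|h_Z(t)\|\le j_Z$. For a fixed $\mu>0$ we require either

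$$\sup_x\sum_{Z\ni x}j_Z\,e^{\mu|Z|}(1+\operatorname{diam}Z)^{\eta}\le J\tag{2}$$

or

$$\sup_x\sum_{Z\ni x}j_Z\,(1+\operatorname{diam}Z)^{\eta+2d+2}\le J.\tag{3}$$

Two-body couplings of size $O(|x-y|^{-\alpha})$ satisfy Eq. (2) for every $\eta<\alpha-d$. Equation (3) covers arbitrary many-body terms with superpolynomial tails, such as those of quasi-adiabatic continuation.

An RG built from such layers has *tail exponent* $\eta$. It is *quasi-ideal* if $\eta>d$. It is ideal if it has only gate layers and all losses vanish. For a family of states, the constants $T,R,J,\mu,\eta,d_*$ are always understood to be uniform.

### A. Quasi-ideal RG bounds the CMI of every tripartition

A *block* of level $s\le n$ is a cube $z+[0,b^s)^d$ of sites of $\Lambda_0$, with corner $z\in\Lambda_s$. Its side is $b^s$. A family of blocks *separates* $A$ from $C$ if, for every $a\in A$ and $c\in C$, some block of the family has side at most $|a-c|$ and contains $a$ or $c$. Let $\mathcal N(A,C)$ be the smallest size of a separating family.

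**Theorem 1.** If $\rho$ has an $n$-step quasi-ideal RG, then every tripartition $\Lambda_0=A\sqcup B\sqcup C$ satisfies

$$I_\rho(A:C|B)\le K\,\mathcal N(A,C)\log d_*,$$

where $K$ depends only on $d,b,T,R,J,\mu,\eta$.

If a fourth region $D$ is traced out, we may split it in any way as $D_1D_2$. The theorem then applies through $I(A:C|B)\le I(AD_1:CD_2|B)$.

We need two tools. For disjoint $A,C$, let $f_\sigma(A,C)$ be their CMI conditioned on all remaining sites. Moving a site $x$ from $B$ into $A$ increases $f$ by $I(x:C|B\setminus x)$, which lies in $[0,2\log d_*]$. The same holds with $A$ and $C$ exchanged. For any two disjoint pairs, first shrinking and then enlarging therefore gives

$$f_\sigma(A,C)\le f_\sigma(\hat A,\hat C)+2\big(|A\setminus\hat A|+|C\setminus\hat C|\big)\log d_*.\tag{4}$$

The second tool carries $f$ through one layer. A layer obeying Eq. (2) can be cut in time into $\lceil8J/\mu\rceil$ layers for which the left side of Eq. (2) is at most $\mu/8$. In this section and the appendices we assume that this has been done, and we increase $T$ accordingly.

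Given disjoint pairs $(A,C)$ and $(\hat A,\hat C)$, call a set $W$ *safe* if

$$W\cap A\ne\emptyset\ \Rightarrow\ W\subset\hat A,\qquad W\cap C\ne\emptyset\ \Rightarrow\ W\subset\hat C.$$

**Lemma 1.** Let one layer take $\sigma$ to $\sigma'$. Suppose that the open ball of radius $u(x)\ge0$ around each site $x$ is safe. Then

$$f_\sigma(A,C)\le f_{\sigma'}(\hat A,\hat C)+K_1\log d_*\sum_x(1+u(x))^{-\eta},$$

where $K_1$ depends only on $d,R,J,\mu,\eta$.

The choice $u(x)=0$ is always allowed. The lemma is proved in App. A.

*Proof of Theorem 1.* As in Refs. [5,9], we enlarge $A$ and $C$ to absorb operations that cross their boundaries. Reference [5] also reorders the circuit, which relies on exact reversibility. We instead follow the circuit in its given order and enlarge the regions after each layer. The enlargement is a sublinear power of the local separation. This is large enough to make the errors summable, and small enough to be undone by rescaling.

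We may assume that $A$ and $C$ are nonempty. Fix

$$\theta=\tfrac12(1+d/\eta)<1,\qquad\gamma=\theta\eta>d,$$

$$w_*=\frac{3T}{1-b^{\theta-1}},\qquad w_0=b^{\theta-1}w_*=w_*-3T,\qquad M=(3w_*)^{1/(1-\theta)}>9.$$

*Step 1: The regions at each level.* Let $\mathcal Q$ be a smallest separating family. Write $s(Q)$ for the level of a block and $m$ for the largest level in $\mathcal Q$. Let $\operatorname{dist}_r$ denote distance in units of $b^r$. For $r\le m$ define

$$\Delta_r(x)=\min_{Q\in\mathcal Q,\ s(Q)\ge r}\big[b^{s(Q)-r}+\operatorname{dist}_r(x,Q)\big],\qquad \Sigma_r=\sum_{x\in\Lambda_r}\Delta_r(x)^{-\gamma}.$$

The function $\Delta_r$ is 1-Lipschitz for $\operatorname{dist}_r$, and $\Delta_{r+1}\ge\Delta_r/b$.

Consider one block $Q$, and put $\lambda=b^{s(Q)-r}\ge1$. At most $(2^{i+2}\lambda)^d$ sites of $\Lambda_r$ have $\lambda+\operatorname{dist}_r(x,Q)$ in $[2^i\lambda,2^{i+1}\lambda)$. The block thus contributes at most $4^d\lambda^{d-\gamma}/(1-2^{d-\gamma})$ to $\Sigma_r$. Summing over $r\le s(Q)$ and over $Q$ gives

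$$\sum_{r=0}^m\Sigma_r\le K_2\,\mathcal N(A,C),\qquad K_2=\frac{4^d}{(1-2^{d-\gamma})(1-b^{d-\gamma})}.\tag{5}$$

Let $A^\circ_r$ be the set of points of $A$ that lie in no block of $\mathcal Q$ of level below $r$. For $w\le w_*$ put

$$A_r(w)=\big\{x\in\Lambda_r:\ \Delta_r(x)>M,\ \ \operatorname{dist}_r(x,A^\circ_r)\le w\,\Delta_r(x)^\theta\big\}.$$

The distance to the empty set is infinite. Define $C^\circ_r$ and $C_r(w)$ in the same way. By the choice of $M$,

$$x\in A_r(w)\ \Rightarrow\ \operatorname{dist}_r(x,A_r^\circ)<\Delta_r(x)/3,\tag{6}$$

and likewise for $C$. This has two consequences.

(i) *The sets $A_r(w)$ and $C_r(w)$ are disjoint.* A common point $x$ would have points $a\in A_r^\circ$ and $c\in C_r^\circ$ at distance less than $\Delta_r(x)/3$. The block that separates this pair has level at least $r$. In level-$r$ units, its side is less than $2\Delta_r(x)/3$ and its distance from $x$ is less than $\Delta_r(x)/3$. This contradicts the definition of $\Delta_r$.

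(ii) *If $x\in A_r(w)$, every nearest point of $A_r^\circ$ belongs to $A_{r+1}^\circ$.* Otherwise that point lies in a level-$r$ block of $\mathcal Q$. Equation (6) then gives $\Delta_r(x)\le1+\Delta_r(x)/3$, contradicting $\Delta_r(x)>M$. The same holds for $C$.

*Step 2: Passing through a layer.* Let $w_0\le w\le w_*-3$. We apply Lemma 1 to the pairs $(A_r(w),C_r(w))$ and $(A_r(w+3),C_r(w+3))$. Write $\phi=\Delta_r^\theta$. Take $u(x)=\phi(x)$ if $\Delta_r(x)>2M$, and $u(x)=0$ otherwise.

To check safety, let $\Delta_r(x)>2M$ and put $\epsilon=M^{\theta-1}=1/(3w_*)$. Since $\phi(x)<\Delta_r(x)/2$, every $y$ in the ball around $x$ has $\Delta_r(y)>M$. The mean value theorem then gives $|\phi(y)-\phi(x)|\le\epsilon\phi(x)$. If the ball meets $A_r(w)$, each of its sites $z$ therefore satisfies

$$\operatorname{dist}_r(z,A_r^\circ)\le[w(1+\epsilon)+2]\,\phi(x)\le(w+3)(1-\epsilon)\,\phi(x)\le(w+3)\,\phi(z).$$

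The middle inequality uses $(2w+3)\epsilon\le1$. Hence the ball lies in $A_r(w+3)$. The argument for $C$ is identical.

For every $x$ we have $(1+u(x))^{-\eta}\le(2M)^\gamma\Delta_r(x)^{-\gamma}$. The $T$ layers of step $r$ thus take $w_0$ to $w_*$ at a total cost of at most $TK_1(2M)^\gamma\Sigma_r\log d_*$.

*Step 3: Rescaling.* Let $r<m$. After step $r$, the sites outside $\Lambda_{r+1}$ are trivial and can be dropped. If $x\in A_r(w_*)\cap\Lambda_{r+1}$, then (ii) gives

$$\operatorname{dist}_{r+1}(x,A^\circ_{r+1})\le b^{-1}w_*\Delta_r(x)^\theta\le w_0\,\Delta_{r+1}(x)^\theta.$$

So $x\in A_{r+1}(w_0)$ unless $\Delta_{r+1}(x)\le M$, and similarly for $C$. There are at most $M^\gamma\Sigma_{r+1}$ such exceptional sites, and we pay for them with Eq. (4).

Writing $f_r=f_{\rho^{(r)}}(A_r(w_0),C_r(w_0))$, we obtain

$$f_r\le f_{r+1}+\big[TK_1(2M)^\gamma\Sigma_r+2M^\gamma\Sigma_{r+1}\big]\log d_*.$$

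At the bottom, Eq. (4) gives $I_\rho(A:C|B)\le f_0+2M^\gamma\Sigma_0\log d_*$. At the top, one of $A^\circ_{m+1}$ and $C^\circ_{m+1}$ is empty, because $\mathcal Q$ is separating. By (ii), one of $A_m(w_0)$ and $C_m(w_0)$ is empty, so $f_m=0$. Adding the inequalities and using Eq. (5) proves the theorem with $K=[TK_1(2M)^\gamma+2M^\gamma]K_2$. ∎

### B. Existence of the scaling limit

A *quasi-ideal trajectory* is a sequence of states $\rho_m$ on tori of side $b^mL_0$ such that one quasi-ideal step takes $\rho_m$ to $\rho_{m-1}$. For example, suppose that a family $\rho(\{t_i\};L)$ is closed under quasi-ideal steps, with $t_i\mapsto b^{1/\nu_i}t_i$. Then $\rho_m=\rho(\{x_ib^{-m/\nu_i}\};b^mL_0)$ is a trajectory, and $m\to\infty$ is the usual scaling limit at fixed $\{x_i\}$.

We rescale the $m$th lattice by $b^{-m}$, so that all the states live in one continuum torus of side $L_0$. Let $\mathsf A,\mathsf C$ be nonempty compact subsets at distance $2\zeta_0>0$. Let $\mathsf A_m(\zeta)$ and $\mathsf C_m(\zeta)$ be the sets of sites within distance $\zeta$ of them. For $0\le\zeta<\zeta_0$ define

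$$F_m(\zeta)=f_{\rho_m}\big(\mathsf A_m(\zeta),\mathsf C_m(\zeta)\big).$$

A *discretization at thickening* $\zeta>0$ is any sequence of disjoint pairs $(A_m,C_m)$ with

$$\mathsf A_m(\zeta-o(1))\subset A_m\subset\mathsf A_m(\zeta+o(1)),$$

and similarly for $C_m$.

**Theorem 2.** For a quasi-ideal trajectory there is a sequence $\tau_m\to0$, independent of the shapes, with the following properties.

(a) For every $\zeta\in[0,\zeta_0)$, the limit $F(\zeta)=\lim_mF_m(\zeta+\tau_m)$ exists and is finite. The function $F$ is nondecreasing.

(b) At each continuity point $\zeta\in(0,\zeta_0)$ of $F$, and hence at all but countably many $\zeta$, every discretization satisfies $f_{\rho_m}(A_m,C_m)\to F(\zeta)$.

(c) Statement (b) holds with the same limit if each $\rho_m$ is first acted on by a bounded number of Hamiltonian layers with tail exponent greater than $d$.

*Proof.* Keep $\theta$ and $\gamma$ as above. Apply Lemma 1 to each layer of the step $\rho_m\to\rho_{m-1}$, with the constant radius $u=b^{\theta m}$ in lattice units. All balls are safe if $\zeta$ increases by $2b^{-(1-\theta)m}$ per layer. Each layer costs at most $K_1L_0^db^{-(\gamma-d)m}\log d_*$. Define

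$$\tau_m=2T\sum_{k>m}b^{-(1-\theta)k},\qquad e_m=TK_1L_0^d\log d_*\sum_{k>m}b^{-(\gamma-d)k}.$$

As soon as $\zeta+\tau_{m-1}<\zeta_0$, we get

$$F_m(\zeta+\tau_m)+e_m\le F_{m-1}(\zeta+\tau_{m-1})+e_{m-1}.$$

This nonnegative sequence is eventually nonincreasing, so it converges. Moreover $e_m\to0$, and each $F_m$ is nondecreasing by Eq. (4). This proves (a).

For small $\epsilon>0$ and large $m$, Eq. (4) gives

$$F_m(\zeta-\epsilon+\tau_m)\le f_{\rho_m}(A_m,C_m)\le F_m(\zeta+\epsilon+\tau_m).\tag{7}$$

Letting $m\to\infty$ and then $\epsilon\to0$ proves (b).

For (c), note that the inverse of a Hamiltonian layer is again such a layer. We may therefore apply Lemma 1 in both directions, as in the first paragraph. The thickening and the cost both tend to zero. Equation (7) then holds up to $o(1)$ with the modified state in the middle, and the same limits prove (c). ∎

The exceptional set in (b) cannot be removed. Take a Bell pair on two sites of the coarsest lattice, with all other sites uncorrelated. Then $F$ jumps at the thickening where the two regions first capture the pair. At that thickening the result depends on the discretization.

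### C. The covering number in standard geometries

Suppose that $\operatorname{dist}(A,C)\ge\ell$, where $1\le\ell\le b^n$.

- *Fixed shape.* Let $A$ lie in a cube of side $\lambda$. Covering $A$ by the largest blocks of side at most $\ell$ gives $\mathcal N\le(2+b\lambda/\ell)^d$. This does not depend on the size of $C$. Absorbing the exterior region into $C$ recovers the result of Ref. [5].

- *Thin buffer.* Let $A$ be a cube of side $\lambda$ with $2\ell\le\lambda\le b^n$. As in a Whitney decomposition, cover each site at depth $h$ inside $A$ by the largest block of side at most $\ell+h$. Only sides $\ell/b<b^s\le\lambda$ occur, and there are $O((\lambda/b^s)^{d-1})$ blocks of each side. Therefore

$$I(A:C|B)\le O(\log d_*)\times\begin{cases}\log(\lambda/\ell),&d=1,\\(\lambda/\ell)^{d-1},&d\ge2.\end{cases}$$

Taking $\ell=1$ and $B=\emptyset$ gives an area law for the mutual information, with the usual logarithm in one dimension.

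## III. Hierarchical models showing optimality

### A. Entangled pairs attain the bound in every geometry

**Theorem 3.** Let $d_*\ge4$ and $\chi=\lfloor\sqrt{d_*}\rfloor$. For every tripartition of $\Lambda_0$, there is a state that has an ideal $n$-step RG with $T=4$ and $R=b+2$, and for which

$$I(A:C|B)\ge2\,\mathcal N(A,C)\log\chi.$$

*Proof.* We route entangled pairs along disjoint paths, as is done in tensor-network max-flow problems [12]. Let $Q_s(x)$ be the level-$s$ block containing $x$. Introduce two vertices $Q^\uparrow,Q^\downarrow$ for each block $Q$. For each $(a,c)\in A\times C$, take the largest $s\le n$ with $b^s\le|a-c|$ and draw the path

$$Q_0(a)^\uparrow\to\cdots\to Q_s(a)^\uparrow\to Q_s(c)^\downarrow\to\cdots\to Q_0(c)^\downarrow.$$

The union of these paths is a directed graph with sources $Q_0(a)^\uparrow$ and sinks $Q_0(c)^\downarrow$.

Menger's theorem [13] states that the largest number of vertex-disjoint paths from sources to sinks equals the smallest size of a vertex set meeting all such paths. Any such vertex set gives a separating family of blocks. Hence there are at least $\mathcal N(A,C)$ disjoint paths. Each climbs from a site of $A$, crosses once, and descends to a site of $C$.

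Put a maximally entangled pair of $\chi$-level particles at the two ends of each path. Each pair contributes $2\log\chi$ to the CMI.

It remains to construct the RG. At the start of step $r$, each surviving particle sits at the corner of the level-$r$ block on its half of the path. By disjointness, each site holds at most two particles.

First discard, with one gate each, the pairs whose paths cross at level $r$. Their two sites are within $b+2$ lattice spacings. Three layers suffice, since each site belongs to at most two of these gates. A fourth layer moves the remaining particles to the corners of their parent blocks. Every gate can be undone on its own support, so all losses vanish. ∎

### B. Divergence at the threshold

Take $L=4b^n$, $A=[0,b^n)^d$ and $C=A+v$ with $v=(2b^n,0,\dots,0)$. Let $B$ be the rest. This is a fixed shape with $\mathcal N(A,C)=1$.

**Theorem 4.** In this geometry, there are two families of states that have $n$-step RGs with $d_*=2$ and tail exponent $\eta=d$, with the following properties.

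(a) The first RG has only single-site gates, and $I(A:C|B)=\Theta(\log L)$.

(b) The second RG has only lossless gates and two-body Hamiltonian layers with $\|h_{xy}\|\le4^d|x-y|^{-2d}$, and $I(A:C|B)=\Theta(\sqrt{\log L})$.

*Proof.* (a) For each $r<n$ and each $x\in A\cap(\Lambda_r\setminus\Lambda_{r+1})$, put uniform classical bits at $x$ and $x+v$ with mutual information

$$\iota_r=b^{-d(n-r)}\log2.\tag{8}$$

Different pairs and all other sites are independent. Step $r$ traces out the sites of $\Lambda_r\setminus\Lambda_{r+1}$.

The loss of a gate is at most $\iota_r$ if $1+\ell\le2b^{n-r}$, and zero otherwise. Equation (1) thus holds with $\eta=d$ and $J=2^d\log2$. There are $(1-b^{-d})b^{d(n-r)}$ pairs at level $r$, so

$$I(A:C|B)=n(1-b^{-d})\log2.$$

(b) We use repetition encoding to amplify weak couplings, an idea from fast state-transfer protocols [14]. Let $k$ be the largest integer with $b^{2dk}\le n-k$, and put $n'=n-k$. Divide $A$ into $b^{dk}$ blocks $P$ of level $n'$.

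Each of $P$ and $P+v$ encodes one qubit, with basis states $|0\cdots0\rangle$ and $|1\cdots1\rangle$. Put these two logical qubits in the maximally entangled state $e^{i\pi\bar{\mathsf Z}\otimes\bar{\mathsf Z}/4}|\bar+\rangle|\bar+\rangle$, where $\mathsf Z$ denotes the Pauli operator. Then

$$I(A:C|B)=2b^{dk}\log2=\Theta(\sqrt n).$$

At step $r<n'$, each block has $N_r=b^{d(n'-r)}$ qubits left. Apply the Hamiltonian layer

$$H=\frac{\pi}{4n'N_r^2}\sum_P\ \sum_{x\in P\cap\Lambda_r}\ \sum_{y\in(P+v)\cap\Lambda_r}\mathsf Z_x\mathsf Z_y.$$

This lowers each logical angle by $\pi/(4n')$. Next, in each level-$(r+1)$ block, apply controlled-NOT gates from the corner and discard the other qubits. These qubits are in the state $|0\rangle$, so the operation is lossless. After $n'$ steps the state is a product, and the remaining steps only discard sites.

By the choice of $k$, each coupling is at most $b^{-2d(n-r)}$. All distances at level $r$ are at most $2b^{n-r}$, which gives the stated bound on $\|h_{xy}\|$. Each site has at most $b^{d(n-r)}$ partners, so Eq. (2) holds with $\eta=d$ and $J=3^de^{2\mu}$. ∎

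Two-body couplings with $\alpha>2d$ fall under Theorem 1. The couplings in (b) are $O(|x-y|^{-\alpha})$ for every $\alpha\le2d$. The threshold $\alpha=2d$ is therefore exact.

## IV. Quasi-ideal RG beyond the ideal case

### A. States with no ideal RG

Replace Eq. (8) by $\iota_r=e^{-b^{n-r}}\log2$. The same decimation now has exponentially decaying loss, so it is quasi-ideal. Each correlated pair has operator Schmidt rank two. The rank of $\rho_{AC}$ across $A|C$ is thus $2^{b^{dn}-1}$.

A standard causal-cone count shows that an ideal RG would keep this rank bounded. Suppose there were one with uniform $T,R,d_*$ and $r=n-k$ steps, where $k$ is fixed and $b^k>2TR$. Each lossless gate has a recovery channel on its own support [6], and the circuit of recovery channels produces $\rho$ from $\rho^{(r)}$.

In that circuit, the backward cones of $A$ and $C$ extend by at most $TRb^r<b^n/2$, so they do not meet. Hence

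$$\rho_{AC}=(\mathcal D_A\otimes\mathcal D_C)\big(\rho^{(r)}_{A'C'}\big)$$

for two channels $\mathcal D_A,\mathcal D_C$ and a region $A'$ of bounded size. The rank is then at most $d_*^{2|A'|}$, which is a contradiction for large $n$.

### B. The noisy SSB–SWSSB tree

Reference [5] studies a tree in which each spin is split into two by a parity rule, each of these is repeated three times, and the leaves are flipped with probability $p$. Taking two majorities and multiplying them is a nonideal RG with $b=6$ and $d_*=2$. As shown there, $r$ rounds recover an ancestor spin with error probability $p_r$, where $p_{r+1}\le6p_r^2$. For $p<p_c^{\rm nonideal}\simeq0.225$, the sequence $p_r$ decreases to zero. It follows that $p_r=O(e^{-c2^r})$ for some $c>0$.

This RG is quasi-ideal for each such $p$. Consider a gate at level $r$ and a distance $\ell\ge6$ smaller than the current ring. Let $\xi$ be the ancestor of its input spins at height $h=\lfloor\log_6\ell\rfloor$. Let $Y$ and $Y'$ be the current spins below $\xi$ before and after the gate. They lie within distance $\ell$ of the gate, and $Y'$ is a function of $Y$.

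Given $\xi$, the spins $Y$ are independent of the rest. Monotonicity of the loss and Fano's inequality give

$$\delta(\ell)\le I(Y:\bar Y|Y')\le S(\xi|Y')\le h_2(p_{r+h})\le h_2(p_h),$$

where $h_2$ is the binary entropy. This decays faster than every power of $\ell$. For $\ell<6$ the loss is at most $6\log2$, and it vanishes once $X^\ell$ is the whole ring. Theorem 1 therefore applies to every tripartition of the leaves.

## V. Conclusion and outlook

At bounded on-site dimension, UV finiteness of the CMI requires neither exact reversibility nor strictly finite range. It is enough that losses and unitary tails decay with an exponent above $d$, and the exponent $d$ itself is not enough. The same condition determines the largest possible CMI in every geometry up to a constant. Along a trajectory it also produces a scaling limit.

Several questions remain. Like the criterion of Ref. [5], ours is a sufficient condition, and we have not verified it for an interacting translation-invariant critical point. Our layers with tails are unitary, and it would be useful to find the analogue of Eq. (1) for Lindbladian evolution. Finally, Theorem 2 concerns tripartitions of the whole system. When a fourth region is traced out, we obtain an upper bound but have not proved convergence.

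## Appendix A: Proof of Lemma 1

Subsets of safe sets are safe, and no safe set meets both $A$ and $C$. A site in $A\setminus\hat A$ or $C\setminus\hat C$ must have $u(x)=0$. By Eq. (4), removing these sites from $A$ and $C$ costs at most $2\log d_*\sum_x(1+u(x))^{-\eta}$. Safe sets remain safe after the removal. We may therefore assume $A\subset\hat A$ and $C\subset\hat C$.

### 1. Gate layers

Consider first a single gate with support $X$, acting on a lattice $\Lambda$. For $Y\supset X$, let $g(Y)$ be the entropy of $Y$ before the gate minus its entropy afterwards. For $Z$ disjoint from $Y$, the difference $g(Y)-g(YZ)$ is the decrease of $I(Y:Z)$, which is nonnegative by data processing. Thus $g$ is nonincreasing, and $\delta(\ell)=g(X^\ell)-g(\Lambda)$.

Let $A_1B_1C_1$ be a tripartition such that $X$ lies in one part and $X^\ell$ misses $C_1$. If $X\subset A_1$, the gate lowers the CMI by $g(A_1B_1)-g(\Lambda)$. If $X\subset B_1$, there is the additional term $g(B_1C_1)-g(B_1)\le0$. In either case,

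$$\text{the gate lowers }f(A_1,C_1)\text{ by at most }\delta(\ell).\tag{A1}$$

By symmetry, this also holds if $X^\ell$ misses $A_1$.

Now consider the whole layer. Form $A_1$ from $A$ by adding every safe gate support that meets $A$ and deleting every unsafe gate support. Form $C_1$ in the same way. Then $A_1\subset\hat A\cap A^R$ and $C_1\subset\hat C\cap C^R$, and each support lies in one part of the new tripartition.

Every site of an unsafe support has $u(x)\le R$. By Eq. (4), passing to $(A_1,C_1)$ costs at most

$$2(1+R)^\eta\log d_*\sum_x(1+u(x))^{-\eta}.$$

For each support $X$, choose $x\in X$ and put $\ell=\max\{0,\lceil u(x)\rceil-2R-1\}$. We claim that $X^\ell$ misses $A_1$ or $C_1$. If $\ell=0$, this holds because $X$ lies in one part. If $\ell>0$, then $\ell+2R<u(x)$, and it holds because the safe ball around $x$ misses $A$ or $C$.

Since $1+\ell\ge(1+u(x))/(2R+2)$, Eqs. (1) and (A1) bound the cost of the gate by $J(2R+2)^\eta(1+u(x))^{-\eta}$. We add these costs in the prescribed order of the gates. Finally we enlarge $(A_1,C_1)$ to $(\hat A,\hat C)$, which cannot decrease $f$. This proves the lemma for gate layers.

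### 2. Hamiltonian layers

We use the small incremental entangling theorem [15], which Ref. [16] applied to power-law interactions. It provides a universal constant $c_0$ with the following property. For a full-rank state $\omega$, a region $Y$, and a Hermitian operator $v$ supported on $W$,

$$\big|\operatorname{tr}\big([v,\omega]\log\omega_Y\big)\big|\le c_0\|v\|\,|W|\log d_*.\tag{A2}$$

The theorem allows arbitrary ancillas, so this mixed-state form follows by purification.

The left side is the magnitude of the rate at which $v$ changes $S(Y)$. That rate is linear in $v$, and it vanishes if $W$ lies entirely inside or entirely outside $Y$. Time-integrated bounds extend to all states by continuity.

Write $\sigma=U\sigma'U^\dagger$. The reversed evolution $U$ has a generator obeying the same bounds as the layer, and we call this generator $H(t)$. Split $H=H_0+V$, where $H_0$ contains the terms supported within a single part of $\hat A\hat B\hat C$. Let $U_0(t,t')$ be the propagator of $H_0$, and set $\omega=U_0(1,0)\sigma'U_0(1,0)^\dagger$. Since $U_0$ factorizes over the three parts,

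$$f_\omega(A,C)\le f_\omega(\hat A,\hat C)=f_{\sigma'}(\hat A,\hat C).\tag{A3}$$

The unitary path $U_0(1,t)U(t,0)U_0(1,0)^\dagger$, for $0\le t\le1$, takes $\omega$ to $\sigma$. Its generator is

$$\tilde V(t)=U_0(1,t)V(t)U_0(1,t)^\dagger.$$

Appendix B writes $\tilde V(t)=\sum_Wv_W(t)$, where $v_W$ is Hermitian and supported on $W$. Each $W$ contains the support of a term of $V$, and

$$\sup_x\sum_{W\ni x}(1+\operatorname{diam}W)^\eta\,\|v_W(t)\|\le J',\tag{A4}$$

with $J'$ depending only on $d,J,\mu,\eta$.

Terms with $W\subset B$ do not contribute to the rate of change of $f(A,C)$. Every other $W$ is unsafe, because it meets $A\cup C$ and lies in neither $\hat A$ nor $\hat C$. An unsafe set has $\operatorname{diam}W\ge u(x)$ for every $x\in W$. Therefore

$$\sum_{W\ \rm unsafe}|W|\,\|v_W\|=\sum_x\sum_{\substack{W\ni x\\ \rm unsafe}}\|v_W\|\le J'\sum_x(1+u(x))^{-\eta}.$$

The total entropy is constant. Applying Eq. (A2) to $Y=AB,\ BC,\ B$ and integrating over time gives

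$$f_\sigma(A,C)\le f_\omega(A,C)+3c_0J'\log d_*\sum_x(1+u(x))^{-\eta}.$$

Together with Eq. (A3), this proves the lemma. ∎

## Appendix B: Derivation of Eq. (A4)

### 1. Layers obeying Eq. (2)

We adapt the commutator estimate of Ref. [17]. For nonnegative numbers $a=(a_Z)$, define

$$\|a\|_\kappa=\sup_x\sum_{Z\ni x}a_Z\,e^{\kappa|Z|}(1+\operatorname{diam}Z)^\eta,\qquad(j*a)_W=2\sum_{\substack{Z\cup Z'=W\\Z\cap Z'\ne\emptyset}}j_Za_{Z'}.$$

If $a$ bounds the terms of an operator, then $j*a$ bounds the terms of its commutator with $H_0$.

Let $0\le\kappa'<\kappa\le\mu$. The weight of a union of two intersecting sets is at most the product of their weights. For pairs with $x\in Z$, the weighted sum over $Z'$ is at most $|Z|\,\|a\|_{\kappa'}$. Also $|Z|e^{\kappa'|Z|}\le e^{\kappa|Z|}/[e(\kappa-\kappa')]$. Treating pairs with $x\in Z'$ symmetrically, we find

$$\|j*a\|_{\kappa'}\le\frac{4}{e(\kappa-\kappa')}\,\|j\|_\kappa\|a\|_\kappa.$$

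Expand $\tilde V(t)$ in its Dyson series of nested commutators. Let $v_W$ collect the terms whose supports have union $W$. These terms are Hermitian, and each contains a term of $V$.

At order $k$, the time integral contributes at most $1/k!\le(e/k)^k$. Lowering $\kappa$ from $\mu$ to $0$ in $k$ equal steps bounds this order, in the norm $\|\cdot\|_0$, by

$$\frac1{k!}\Big(\frac{4k\|j\|_\mu}{e\mu}\Big)^k\|j\|_\mu\le\Big(\frac{4\|j\|_\mu}{\mu}\Big)^k\|j\|_\mu.$$

Since $\|j\|_\mu\le\mu/8$, summing over $k$ gives Eq. (A4) with $J'=\mu/4$.

### 2. Layers obeying Eq. (3)

Put $\beta=\eta+2d+2$. Equation (3) implies $\sum_{Z\ni x,y}j_Z\le J(1+|x-y|)^{-\beta}$. Let $O=U_0(1,t)h_Z(t)U_0(1,t)^\dagger$. For any operator $P$ supported on a set $Y$ disjoint from $Z$, the Lieb–Robinson bound of Ref. [18] gives

$$\|[O,P]\|\le c_1\,j_Z\|P\|\sum_{x\in Z,\ y\in Y}(1+|x-y|)^{-\beta}.$$

Here and below, the constants $c_i$ depend only on $d,J,\eta$.

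Let $E_k$ denote the Haar average over conjugation by unitaries on the complement of $Z^k$. The bound gives $\|O-E_kO\|\le c_2j_Z|Z|(1+k)^{d-\beta}$. In the telescoping sum

$$O=E_0O+\sum_{k\ge1}(E_k-E_{k-1})O,$$

the $k$th term is therefore Hermitian, supported on $Z^k$, and of norm at most $c_3j_Z|Z|(1+k)^{d-\beta}$. We decompose every term of $\tilde V$ in this way.

If $x\in Z^k$, then $Z$ contains one of at most $(2k+1)^d$ sites. Moreover,

$$1+\operatorname{diam}Z^k\le(2k+1)(1+\operatorname{diam}Z),\qquad|Z|\le2^d(1+\operatorname{diam}Z)^d.$$

The left side of Eq. (A4) is thus at most

$$2^dc_3J\sum_{k\ge0}(2k+1)^{d+\eta}(1+k)^{d-\beta},$$

which is finite because $2d+\eta-\beta=-2$.
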